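\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\x}{\bm x}
\newcommand{\z}{\bm z}
\newcommand{\w}{\bm w}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\poly}{poly}

\title{Sparse Zero-Chains: The Square-Root Dimension Cost of Noise\\ in High-Dimensional Zeroth-Order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a Lipschitz, smooth, nonconvex function on $\R^d$ such that, at every point, some $s$ coordinates carry a fraction $\rho$ of the squared gradient norm. \citet{grace} showed that a stationary point can be found from exact function values at a cost that grows only like $\log\log d$, and they asked what can be done when the values are noisy. We determine the answer up to a factor $d^{o(1)}$. Under Gaussian noise of standard deviation $\sigma\le1$, finding an $\varepsilon$-stationary point takes
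\[
\bigl(1+\sigma\sqrt{(1-\rho)d}\,\bigr)\,d^{\pm o(1)}
\]
queries whenever $s$ and $1/\varepsilon$ lie between $100\log_2^2d$ and $d^{o(1)}$. Thus, for every fixed $\rho<1$, any constant amount of noise raises the cost to $d^{1/2\pm o(1)}$. This is still quadratically less than the cost of estimating a single gradient, which we show to be $\Omega(d)$. The lower bound holds for all randomized algorithms with unrestricted queries. It rests on a new zero-chain whose gradient is sparse at every point and whose length can be exponential in the sparsity. For exact values, the same chain shows that memory cannot turn the $\log\log d$ cost into a one-time cost: it must be paid $\varepsilon^{-2+o(1)}$ times.
\end{abstract}

\begin{table}[t]
\centering\small
\caption{Total number of queries for finding an $\varepsilon$-stationary point. Here $\Gamma=\sigma\sqrt{(1-\rho)d}$, $\sigma\le1$, and $\rho$ is bounded away from $0$. The parameter ranges of the lower bounds are given in the cited statements.}\label{tab}
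\medskip
\begin{tabular}{llll}
\toprule
\textbf{Values}&\textbf{Reference}&\textbf{Gradients}&\textbf{Queries}\\
\midrule
Exact&\citet{grace}&approximately sparse&$O(s\,\varepsilon^{-2}\log\log\frac ds)$\\
&Theorem~\ref{thm:exact}&approximately sparse&at least $\varepsilon^{-2+o(1)}\log\log d$\\
\midrule
Noisy&\citet{akhavan}&arbitrary&$O(d^2\varepsilon^{-6})$\\
&Theorem~\ref{thm:upper}&approximately sparse&$\widetilde O\bigl(s^2\varepsilon^{-6}(1+\Gamma)\bigr)$\\
&Theorem~\ref{thm:main}&approximately sparse&at least $(1+\Gamma)\,d^{-o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Introduction}

Given access to the values of a nonconvex function $f:\R^d\to\R$, we want to find a point $\x$ with
\begin{equation}\label{eq:goal}
\|\nabla f(\x)\|_2\le\varepsilon .
\end{equation}
Without further structure, this form of zeroth-order optimization (ZOO) needs a number of queries that is polynomial in $d$.

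Gradient sparsity is the standard way around this cost. \citet{wang} obtained a logarithmic dependence on $d$ for exactly sparse gradients, and \citet{zoro} did so for gradients whose sorted entries decay at a power-law rate. Both allow noisy values, and both also bound the entrywise $\ell_1$ norm of the Hessian. \citet{grace} assume much less, namely that the $s$ largest entries of each gradient carry a fraction $\rho$ of its squared norm. Their estimator GraCe nevertheless solves \eqref{eq:goal} with $O(s\varepsilon^{-2}\log\log\frac ds)$ queries.

GraCe reads coordinate labels off ratios of very small function differences, so it needs exact values. Its authors close with three questions. Can noise be tolerated? Is there a matching lower bound? Can information from earlier steps reduce the cost of later ones?

The first question decides whether approximate sparsity still removes the polynomial dependence on $d$ when values come from experiments or simulations. A lower bound for gradient estimation does not answer it, because an optimizer need not estimate the gradient at any given point. The usual hard instances for \eqref{eq:goal} do not answer it either, because they have dense gradients at some points, and the sparsity assumption must hold everywhere.

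In this paper we answer the first question and make progress on the other two. Let $Q(d,s,\rho,\varepsilon,\sigma)$ be the number of queries needed for \eqref{eq:goal} under the assumptions of \citet{grace}, when each value is corrupted by independent $\cN(0,\sigma^2)$ noise. Section~\ref{sec:prelim} gives the formal definition.

\begin{theorem}\label{thm:main}
Fix $\rho_0\in(0,1)$, and let $s=s(d)$ and $1/\varepsilon=1/\varepsilon(d)$ both lie between $100\log_2^2d$ and $d^{o(1)}$. Then, uniformly over $\rho\in[\rho_0,1]$ and $\sigma\in[0,1]$,
\[
Q(d,s,\rho,\varepsilon,\sigma)=\bigl(1+\sigma\sqrt{(1-\rho)d}\,\bigr)\,d^{\pm o(1)}.
\]
\end{theorem}

Our results are listed below and compared with earlier bounds in Table~\ref{tab}.
\begin{itemize}
\item\textbf{A polynomial lower bound under noise.} For fixed $\rho<1$, $\sigma>0$ and $\eta>0$, no algorithm solves \eqref{eq:goal} with $\poly(s,1/\varepsilon)\,d^{1/2-\eta}$ queries. This already fails for $s$ and $1/\varepsilon$ of order $\log d$ (Corollary~\ref{cor:lower}).
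\item\textbf{A matching algorithm.} A simple method attains the exponent $1/2$ and the right dependence on $\sigma$ and $1-\rho$, with no Hessian sparsity (Theorem~\ref{thm:upper}). In contrast, estimating the direction of one gradient takes $\Omega(\sigma^2d)$ queries (Proposition~\ref{prop:one}).
\item\textbf{A lower bound against memory.} With exact values and $s\approx\log^2(1/\varepsilon)$, the coefficient of $\log\log d$ in the query complexity is $\varepsilon^{-2\pm o(1)}$ (Theorem~\ref{thm:exact}). In this sense, restarting the search for large coordinates at every step, as GraCe does, is nearly optimal.
\item\textbf{A zero-chain with sparse gradients.} Both optimization lower bounds use a function whose more than $b^h$ coordinates must be discovered one after another, although no gradient has more than $bh+1$ nonzero entries (Section~\ref{sec:chain}).
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

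\subsection{Notation}
Vectors are bold, $\bm e_j$ is the $j$-th unit vector, and $t_+=\max\{t,0\}$. For $I\subseteq[d]$, the vector $\bm g_I$ agrees with $\bm g$ on $I$ and is zero elsewhere. We write $\|\bm g\|_{(s)}=\max_{|I|=s}\|\bm g_I\|_2$. This is a norm, and $\|\bm g\|_{(s)}\le\sqrt s\,\|\bm g\|_\infty$. Throughout, $d\ge2$, $s\in[d]$, $0<\rho\le1$, and
\[
\Gamma:=\sigma\sqrt{(1-\rho)d}.
\]

\subsection{Assumptions}
We use the four assumptions of \citet{grace}, with the origin as the initial point.

\begin{assumption}[Approximate sparsity]\label{a1}
$\|\nabla f(\x)\|_{(s)}^2\ge\rho\|\nabla f(\x)\|_2^2$ for all $\x\in\R^d$.
\end{assumption}
\begin{assumption}[Finite gap]\label{a2}
$f(\bm0)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}[Lipschitz values]\label{a3}
$f$ is $L_0$-Lipschitz in the Euclidean norm.
\end{assumption}
\begin{assumption}[Lipschitz gradient]\label{a4}
$\nabla f$ exists and is $L_1$-Lipschitz in the Euclidean norm.
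\end{assumption}

Let $\cF(d,s,\rho)$ be the class of such functions with $\Delta=L_0=L_1=1$. A query at $\x$ returns $f(\x)+\xi$, where $\xi\sim\cN(0,\sigma^2)$ is drawn afresh each time. Algorithms may be randomized and adaptive, may remember everything, and may query and output any points of $\R^d$. We define $Q(d,s,\rho,\varepsilon,\sigma)$ as the smallest query budget with which some algorithm satisfies \eqref{eq:goal} with probability at least $2/3$ for every $f\in\cF(d,s,\rho)$.

\section{A Zero-Chain with Sparse Gradients}\label{sec:chain}

A zero-chain is a function that reveals a coordinate only after the previous coordinate has been moved \citep{ny,carmon}. The classical example is $\max_i(z_i-i)$. At some points all of its terms are tied, and smoothing then produces a dense gradient. We build a chain in which only a few terms can be tied at once. All proofs are in Appendix~\ref{app}.

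\subsection{Base case: Hiding one coordinate}
For $w\ge0$, let $\clip(a;c,w)$ be the point of $[c-w,c+w]$ nearest to $a$. Consider
\[
\clip\bigl(z_1;\,z_2,\,\tfrac12(\ell-|z_2|)_+\bigr),\qquad \ell>0.
\]
Near the origin this function equals $z_1$, so it hides $z_2$. Each of its linear pieces has slope at least $\frac12$, so it has no flat region. Finally, it equals $z_2$ whenever its absolute value is at least $\ell$.

The last property says that, outside a short window of values, the whole gadget is a single coordinate. We can therefore use several gadgets as the inputs of a larger one. If we shift their windows apart, then at any value at most one of them is more than a single coordinate.

\subsection{General case: A tree of clips}
Fix integers $b\ge2$ and $h\ge1$, and put
\[
B:=8b,\qquad s_0:=bh+1.
\]
Take the complete $b$-ary tree whose root has depth $0$ and whose leaves have depth $h$. Number its nodes $1,\dots,N$ in post-order. Every subtree is then an interval of numbers that ends at its top node, and the root is $N>b^h$. Let $k(v)$ be the depth of $v$.

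The chain has one coordinate $z_v$ per node and a scale parameter $R>0$. Write $\ell_k:=RB^{-k}$. For a leaf $v$, put $H_v:=z_v$. For a node $v$ of depth $k<h$ with children $v_1<\dots<v_b$, put
\begin{align}
G_{v,1}&:=H_{v_1},\qquad G_{v,i}:=\clip\bigl(G_{v,i-1};\,H_{v_i},\,2(i-1)\ell_{k+1}\bigr)\quad(2\le i\le b),\label{eq:G}\\
H_v&:=\clip\bigl(G_{v,b};\,z_v,\,\tfrac12(\ell_k-2B-|z_v|)_+\bigr).\label{eq:H}
\end{align}
If $\ell_k\le2B$, then $H_v=z_v$ and the subtree below $v$ plays no role. Thus the chain unfolds one level at a time as $R$ grows. For $R>1$, we smooth the value at the root:
\[
F(\z,R):=\E\,H_N(\z+\bm\zeta,R+\zeta_0),\qquad(\bm\zeta,\zeta_0)\text{ uniform on }[-1,1]^{N+1}.
\]

\begin{lemma}[Sparsity]\label{lem:sparse}
$F$ is continuously differentiable. At every point, $\nabla_{\z}F$ has nonnegative entries, at most $s_0$ of which are nonzero, and
\[
\tfrac12\le\|\nabla_{\z}F\|_1\le\tfrac32,\qquad|\partial_RF|\le1.
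\]
Moreover, $\nabla F$ is $8s_0$-Lipschitz from $\ell_\infty$ to $\ell_1$.
\end{lemma}

Next we state the chain property. Call $v$ \emph{loud} at $(\z,R)$ if $|z_v|>\ell_{k(v)}/12$, and \emph{quiet} otherwise. For $0\le q<N$, the \emph{frontier} $\Phi(q)$ consists of the node $q+1$, its ancestors, and all later siblings of these nodes. Put $\Phi(N):=\varnothing$. A frontier has at most $b$ nodes of each depth. Moreover,
\begin{equation}\label{eq:jump}
0<v-q\le 2b^{\,h-k(v)+1}\qquad\text{for }v\in\Phi(q),
\end{equation}
because $v$ and $q+1$ both lie in the subtree of the parent of $v$, or in the whole tree if $v=N$.

\begin{lemma}[Masking]\label{lem:mask}
Let $0\le q<N$ and $R\ge4$. On the set of $\z$ at which all nodes of $\Phi(q)$ are quiet, $F(\z,R)$ depends only on $z_1,\dots,z_{q+1}$ and on those $z_v$ with $v\in\Phi(q)$ and $\ell_{k(v)}<9B$. In addition, $|F(\z,R)|\le R$ whenever the root is quiet.
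\end{lemma}

\subsection{Embedding the chain in $\R^d$}
Fix $\rho<1$ and $R_0\ge4$, and put $\kappa:=\frac1{16}\sqrt{(1-\rho)/s_0}$. Given vectors $\bm a_1,\dots,\bm a_N\in\R^d$, define
\begin{equation}\label{eq:f}
z_v(\x):=\langle\bm a_v,\x\rangle,\quad R(\x):=\sqrt{R_0^2+\kappa^2\|\x\|_2^2},\quad
f(\x):=\chi\bigl(F(\z(\x),R(\x))+R(\x)\bigr).
\end{equation}
Here $\chi(t)$ equals $0$ for $t\le-1$, $\frac12(t+1)^2$ for $-1\le t\le0$, and $t+\frac12$ for $t\ge0$. A node is loud at $\x$ if it is loud at $(\z(\x),R(\x))$. For $0\le v\le N$, let $f^v$ be the function \eqref{eq:f} with $\bm a_u$ replaced by $\bm0$ for all $u>v$.

The dense part of the gradient that Assumption~\ref{a1} permits is spent on letting $f$ depend on $\|\x\|_2$. As a result, a query with a larger norm meets a longer chain.

\begin{lemma}[Embedding]\label{lem:embed}
Suppose that $\|\bm a_v-\bm e_{j_v}\|_2\le\kappa$ for some indices $j_1,\dots,j_N\in[d]$, not necessarily distinct. Let $\lambda:=\sqrt{R_0/(9s_0)}$ and $\bar f(\x):=f(\lambda\x)/(4R_0)$. Then $\bar f\in\cF(d,s,\rho)$ for $s_0\le s\le d$, and
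\[
\|\nabla\bar f(\x)\|_2\ge\frac1{48s_0\sqrt{R_0}}\qquad\text{whenever the root is quiet at }\lambda\x.
\]
\end{lemma}

\section{Query Complexity of Zeroth-Order Optimization}

\subsection{Lower bound under noise}
We take $\bm a_v=\bm e_{j_v}$ with independent uniform indices $j_v$. By Lemma~\ref{lem:embed}, a successful algorithm must make the root loud. A query of small norm sees the top of the tree directly, but its signal is buried in the noise. A query of large norm overcomes the noise, but it faces the unfolded tree and advances by about one node. The next theorem shows that intermediate norms do not help.

\begin{theorem}\label{thm:lower}
Let $b\ge2$ and $h\ge1$ be integers. Suppose that $s\ge bh+1$, $\varepsilon\le\frac1{100(bh+1)}$, $\sigma\le1$, and $\Gamma\ge(16b)^{h+4}$. Then
\[
Q(d,s,\rho,\varepsilon,\sigma)\ge\lfloor b^{h-2}/10\rfloor.
\]
\end{theorem}

For $b=2$, the bound grows exponentially in $s$ until it reaches a fixed power of $\Gamma$. Larger $b$ brings that power close to $1$.

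\begin{corollary}\label{cor:lower}
Let $b\ge2$ be an integer. If $s\ge b\log_2d$, $\varepsilon\le1/(100b\log_2d)$ and $\sigma\le1$, then
\[
Q(d,s,\rho,\varepsilon,\sigma)+1\ge\frac{\Gamma^{\,1-4/\log_2(16b)}}{10\,b^7}.
\]
\end{corollary}

\subsection{A matching algorithm}
One might first look for a noise-tolerant version of GraCe, that is, an estimator that is correlated with $\nabla f(\x)$ at a given point $\x$. No such estimator is efficient.

\begin{proposition}\label{prop:one}
Let $\rho<1$, $s\ge2$, $\alpha\in(0,1]$ and $d\ge6/\alpha^2$. Suppose that, for every $f\in\cF(d,s,\rho)$, an algorithm outputs with probability at least $2/3$ a unit vector $\bm g$ with $\langle\bm g,\nabla f(\bm0)\rangle\ge\alpha\|\nabla f(\bm0)\|_2$. Then its query budget is at least $c_\rho\sigma^2d$, where $c_\rho>0$ depends only on $\rho$.
\end{proposition}

Instead, we optimize the Gaussian smoothing $f_\nu(\x):=\E f(\x+\nu\w)$, where $\w\sim\cN(\bm0,\bm I_d)$, using the estimator of \citet{ns}. The usual analysis takes $\nu\ll d^{-1/2}$, so that $\nabla f_\nu(\x)$ is close to $\nabla f(\x)$. We allow a radius $\nu$ that is nearly independent of $d$, and these two gradients may then be unrelated. However, by Gaussian concentration, $\nabla f_\nu(\x)$ remains close in $\ell_\infty$ to the gradient at the \emph{random} point $\x+\nu\w$. Assumption~\ref{a1} turns a small $\ell_\infty$ norm into a small $\ell_2$ norm, so Algorithm~\ref{alg} returns that random point. The dimension enters polynomially only through the initial gap of $f_\nu$.

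\begin{algorithm}[t]
\caption{Sparse descent on a wide Gaussian smoothing}\label{alg}
\begin{algorithmic}[1]
\REQUIRE radius $\nu$; batch size $n$; number $T$ of steps
\STATE $\x_1\gets\bm0$
\FOR{$t=1$ \textbf{to} $T$}
\STATE draw $\w_1,\dots,\w_n\sim\cN(\bm0,\bm I_d)$ and obtain noisy values $y_i^\pm$ at $\x_t\pm\nu\w_i$
\STATE $\bm g\gets\frac1n\sum_{i=1}^n\frac{y_i^+-y_i^-}{2\nu}\w_i$, \ $I\gets$ the $s$ coordinates with the largest $|g_j|$
\STATE \textbf{if} $\|\bm g_I\|_2\le\sqrt\rho\,\varepsilon/2$ \textbf{then return} $\x_t+\nu\w$ for a fresh $\w\sim\cN(\bm0,\bm I_d)$
\STATE $\x_{t+1}\gets\x_t-\bm g_I/L_1$
\ENDFOR
\STATE \textbf{return} $\x_{T+1}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $f$ satisfy Assumptions~\ref{a1}--\ref{a4}, and let $0<\varepsilon\le L_0$ and $0<\delta<1$. Put $\gamma:=\varepsilon\sqrt{\rho/s}$ and $W:=\sqrt{2s\ln(2d)}+\sqrt{(1-\rho)d}$. Choose
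\[
0<\nu\le\nu_0:=\frac{\gamma}{L_1\sqrt{32\ln(4d/\delta)}},\quad
T=\Bigl\lceil\frac{16L_1(\Delta+L_0\nu W)}{\rho\varepsilon^2}\Bigr\rceil,\quad
n=\Bigl\lceil C\,\frac{L_0^2+\sigma^2/\nu^2}{\gamma^2}\ln\frac{4dT}\delta\Bigr\rceil,
\]
where $C$ is a large absolute constant. Then Algorithm~\ref{alg} makes at most $2nT$ queries, and its output satisfies \eqref{eq:goal} with probability at least $1-\delta$. In particular, for $\sigma,\varepsilon\le1$,
\[
Q(d,s,\rho,\varepsilon,\sigma)=O\Bigl((1+\Gamma)\,\frac{s^2}{\rho^3\varepsilon^6}\log^2\frac d{\rho\varepsilon}\Bigr).
\]
\end{theorem}

Theorem~\ref{thm:main} follows from Theorem~\ref{thm:upper} and Corollary~\ref{cor:lower} with $b=\lfloor\log_2d\rfloor$; see Appendix~\ref{app:main}.

\subsection{Exact values and memory}
For $\sigma=0$, we unfold the whole tree from the start and add a small dense Gaussian tail to each $\bm a_v$. Every node then poses a new sparse recovery problem, which cannot be started before the previous one is solved.

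\begin{theorem}\label{thm:exact}
Fix $\rho<1$, integers $b\ge2$, $h\ge1$ and $s\ge bh+1$, and $\varepsilon\le\bigl(150(bh+1)(8b)^{(h+1)/2}\bigr)^{-1}$. For all sufficiently large $d$,
\[
Q(d,s,\rho,\varepsilon,0)\ge b^h\bigl\lfloor\tfrac12\log_2\log_2d\bigr\rfloor.
\]
Consequently, for fixed $\rho<1$ and $s=\lceil\log_2^2(1/\varepsilon)\rceil$,
\[
\liminf_{d\to\infty}\frac{Q(d,s,\rho,\varepsilon,0)}{\log\log d}\ge\varepsilon^{-2+o(1)}\qquad(\varepsilon\to0).
\]
\end{theorem}

For this $s$, the bound of \citet{grace} shows that the corresponding $\limsup$ is at most $\varepsilon^{-2-o(1)}$. Theorem~\ref{thm:exact} excludes every bound of the form $C(s,\varepsilon)+\poly(s)\,\varepsilon^{-2+\eta}\log\log d$ with $\eta>0$, however large the function $C$ is.

\section{Related Work}

\subsection{Zeroth-order optimization with sparse gradients}
Our noise model is the additive one of \citet{wang}. They treat convex functions and ask whether weaker forms of sparsity also give nearly dimension-free rates. For nonconvex functions, \citet{zoro} handle exactly sparse gradients, an $\ell_1$-bounded Hessian and bounded adversarial noise. \citet{bg} study exactly sparse gradients in a model where two queries can share a random sample. \citet{gm} use $O(s\varepsilon^{-2}\log d)$ exact values for compressible gradients. All of these sparsity conditions bound $\|\nabla f\|_1/\|\nabla f\|_2$ independently of $d$. Assumption~\ref{a1} lets this ratio be of order $\sqrt{(1-\rho)d}$, which is the quantity in Theorem~\ref{thm:main}. We know of no earlier bound for noisy values that exploits Assumption~\ref{a1} alone.

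\subsection{Lower bounds for optimization}
Polynomial lower bounds for noisy ZOO without sparsity were given by \citet{jamieson}, and bounds for gradient estimation by \citet{ah}. We borrow the use of chains with randomly hidden coordinates from \citet{ny} and \citet{carmon}, the tracking of random progress along a chain from \citet{arjevani}, and the smoothing of a piecewise linear instance by local averaging from \citet{agarwal}.

The closest recent lower bounds for nonconvex ZOO are those of \citet{zhang} and \citet{xia}, which are linear in $d$. The latter also nests chains recursively to lengthen them under a Lipschitz constraint. These bounds concern unrestricted gradients, and by Theorem~\ref{thm:upper} no bound linear in $d$ holds in our setting. Our trade-off between length $b^h$ and sparsity $bh+1$ has the same recursive shape as the time--space trade-off of \citet{bennett} for reversible computation, although we use no result from that work.

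\subsection{Compressed sensing}
GraCe builds on the adaptive scheme of \citet{ipw}. \citet{pw} proved that recovering one large coordinate takes $\Omega(\log\log d)$ adaptive measurements, and \citet{grace} suggested their instance as a route to lower bounds. Lemma~\ref{lem:pw} is a version of their result. The new point in Theorem~\ref{thm:exact} is that a single admissible function forces $b^h$ such recoveries in sequence. Proposition~\ref{prop:one} transfers to our class the observation of \citet{acd} that adaptivity does not help when measurements are noisy and have bounded norm.

\section{Concluding Remarks}
Under approximate gradient sparsity, the dimension cost of noisy ZOO is governed by the single quantity $\sigma\sqrt{(1-\rho)d}$. Noise alone is nearly harmless, and so is a dense gradient tail alone. Together they cost $d^{1/2\pm o(1)}$. The following questions remain open.
\begin{itemize}
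\item\textbf{Constant sparsity.} Our polynomial lower bound needs $s$ and $1/\varepsilon$ to be at least logarithmic in $d$. We do not determine the dependence on $d$ when both are constants.
\item\textbf{Finer factors.} Theorem~\ref{thm:main} leaves a factor $d^{o(1)}$ and does not identify the optimal powers of $s$ and $1/\varepsilon$. Theorem~\ref{thm:exact} is asymptotic in $d$ and does not address the factor $s$ in the cost of GraCe.
\item\textbf{Functions that are only smooth.} Theorem~\ref{thm:upper} uses Assumption~\ref{a3} to bound the gap of $f_\nu$. Does the cost become nearly linear in $d$ without it?
\end{itemize}

\appendix
\section{Proofs}\label{app}

\subsection{Preliminaries}
We use four standard facts.
\begin{enumerate}
\item[(P1)] If $\w\sim\cN(\bm0,\bm I_d)$ and $\phi$ is $L$-Lipschitz, then $\Prb[|\phi(\w)-\E\phi(\w)|>t]\le2e^{-t^2/(2L^2)}$. Also, $\E\|\w\|_\infty\le\sqrt{2\ln(2d)}$ \citep[Theorem~5.6 and Section~2.5]{blm}.
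\item[(P2)] Let $X,X'$ be possibly dependent variables with sub-Gaussian norms at most $K,K'$. For $0<t\le KK'$, the average of $n$ independent copies of $XX'$ differs from its mean by more than $t$ with probability at most $2e^{-cnt^2/(KK')^2}$, where $c>0$ is absolute \citep[Lemma~2.7.7 and Corollary~2.8.3]{versh}.
\item[(P3)] Let $\varphi,\varphi'$ be the densities of $\cN(\mu,\sigma^2)$ and $\cN(\mu',\sigma^2)$, and let $Y\sim\varphi$. Put $Y'=Y$ with probability $\min\{1,\varphi'(Y)/\varphi(Y)\}$, and $Y'=\mu+\mu'-Y$ otherwise. Then $Y'\sim\varphi'$, and $\Prb[Y'\ne Y]$ is the total variation distance, which is at most $|\mu-\mu'|/(2\sigma)$.
\item[(P4)] Suppose that a continuous function on a full-dimensional convex set agrees at each point with a member of a finite family of affine functions. Off the finitely many hyperplanes where two members agree, it coincides locally with a single member. Along every segment it is piecewise affine with pieces from the family. Hence it satisfies any Lipschitz bound that all members satisfy.
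\end{enumerate}
In the lower bounds the instance is random, so we may fix the algorithm's own randomness and treat it as deterministic. We also append its output to its list of queries.

\subsection{Proof of Lemma~\ref{lem:sparse}}
Let $v$ be an internal node of depth $k$. If $|z_v|\ge\ell_k-2B$, then the width in \eqref{eq:H} is zero and $H_v=z_v$. Otherwise,
\begin{equation}\label{eq:window}
|H_v|\le|z_v|+\tfrac12(\ell_k-2B-|z_v|)<\ell_k-2B.
\end{equation}
Hence every node, including every leaf, satisfies
\begin{equation}\label{eq:size}
|H_v|\le\max\{|z_v|,\ell_{k(v)}\}.
\end{equation}

\emph{Traces.} Fix $(\z,R)$ and walk down from the root. Stop at $v$ if $v$ is a leaf or if $H_v$ is an endpoint of the interval in \eqref{eq:H}. Otherwise that interval has positive width, so \eqref{eq:window} holds, and $H_v=G_{v,b}$. A clip returns either its first argument or an endpoint. By \eqref{eq:G}, therefore, $G_{v,b}=H_{v_i}\pm2(i-1)\ell_{k+1}$ for some $i$, and we move to such a child $v_i$.

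This gives a path $u_0=N,u_1,\dots,u_m$ and integers $n_1,\dots,n_m$, which we call a \emph{trace} and its \emph{digits}. The node $u_k$ is child number $|n_k|+1$ of $u_{k-1}$, and
\begin{equation}\label{eq:trace}
H_N=\sum_{j=1}^k2n_j\ell_j+H_{u_k}\quad(0\le k\le m),\qquad|H_{u_k}|<\ell_k-2B\quad(0\le k<m).
\end{equation}
We also have
\begin{equation}\label{eq:digits}
\sum_j2|n_j|B^{-j}\le\frac{2(b-1)}{B-1}\le\frac14.
\end{equation}
At the last node $u=u_m$, the value $H_u$ is $z_u$ or $z_u\pm\frac12(\ell_m-2B-|z_u|)$. So the continuous function $H_N$ agrees at each point with one of finitely many affine functions
\begin{equation}\label{eq:piece}
\alpha z_u+\beta R+c,\qquad\alpha\in\{\tfrac12,1,\tfrac32\},\quad|\beta|\le1,
\end{equation}
where $u$ is the last node of a trace at that point. By (P4), $H_N$ is $\frac52$-Lipschitz in $\ell_\infty$.

\emph{Few last nodes in a cube.} Let $\mathcal C\subset\R^N\times(0,\infty)$ be an $\ell_\infty$-ball of radius $1$. Take traces at two points of $\mathcal C$, and mark the quantities at the second point by primes. We claim that $n_k=n'_k$ for all $1\le k<\min\{m,m'\}$. Otherwise let $k$ be the first index at which they differ. By \eqref{eq:trace}, \eqref{eq:digits} and $|R-R'|\le2$,
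\begin{align*}
|H_N-H_N'|&\ge2|n_k-n_k'|\,\ell_k-\Bigl|\sum_{j\le k}2n_j'(\ell_j-\ell_j')\Bigr|-|H_{u_k}|-|H'_{u'_k}|\\
&\ge2\ell_k-\tfrac12-(\ell_k-2B)-(\ell_k'-2B)\ \ge\ 4B-\tfrac52\ >\ 5.
\end{align*}
This contradicts the Lipschitz bound and proves the claim.

Now fix a longest trace in $\mathcal C$. Digits determine the path, so the last node of any trace in $\mathcal C$ is either the root or a child of one of the at most $h$ non-final nodes of the longest trace. There are at most $bh+1=s_0$ such nodes. By (P4), almost everywhere in $\mathcal C$ the gradient of $H_N$ is $(\alpha\bm e_u,\beta)$, where $u$ is one of these nodes and $\alpha,\beta$ are as in \eqref{eq:piece}.

\emph{Smoothing.} The gradient $\nabla F(\z,R)$ is the average of $\nabla H_N$ over the cube of radius $1$ around $(\z,R)$. This gives the claims on its signs, support and norms. Integrating in the $i$-th variable shows that $\partial_iF$ is half the difference between the averages of $H_N$ over two opposite faces of this cube. So each partial derivative is $\frac52$-Lipschitz in $\ell_\infty$, and $F$ is continuously differentiable. Two gradients of $F$ differ in at most $2s_0+1$ entries, and $\frac52(2s_0+1)\le8s_0$. \qed

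\subsection{Proof of Lemma~\ref{lem:mask}}
Call the coordinates listed in the lemma \emph{permitted}. Fix the perturbation $(\bm\zeta,\zeta_0)$, and write $\z'=\z+\bm\zeta$, $R'=R+\zeta_0$ and $\ell_k'=R'B^{-k}$. All values $H_v$ and $G_{v,i}$ below are taken at $(\z',R')$. Since $|\ell_k-\ell_k'|\le1$, a node $u$ that is quiet at $(\z,R)$ satisfies
\begin{equation}\label{eq:quiet}
|z_u'|\le(\ell'_{k(u)}+13)/12.
\end{equation}
By \eqref{eq:size}, it follows that
\begin{equation}\label{eq:quiet2}
|H_u|\le\ell'_{k(u)}\qquad\text{if $u$ is quiet and }\ell'_{k(u)}>2.
\end{equation}
For the root this gives $|H_N|\le R'$, and averaging gives $|F|\le R$.

We now show, going up from $q+1$ to the root, that each $H_v$ on this path is a function of the permitted coordinates. Averaging over the perturbation then completes the proof. The claim holds for $v=q+1$, whose subtree lies in $\{1,\dots,q+1\}$. Let $v$ be a proper ancestor of $q+1$, of depth $k$, and let $v_i$ be its child on the path. The nodes $v,v_i,\dots,v_b$ belong to $\Phi(q)$ and are therefore quiet. The cases below depend only on $R$ and $R'$.

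If $\ell_k'\le2B$, then $H_v=z_v'$. This coordinate is permitted, because $\ell_k\le2B+1<9B$.

Otherwise $\ell'_{k+1}>2$, so \eqref{eq:quiet2} gives $|H_{v_j}|\le\ell'_{k+1}$ for all $j\ge i$. Hence $|G_{v,i}|\le(2i-1)\ell'_{k+1}$, and for $j>i$,
\[
|G_{v,i}-H_{v_j}|\le2i\,\ell'_{k+1}\le2(j-1)\ell'_{k+1}.
\]
The later clips in \eqref{eq:G} thus have no effect, and $G_{v,b}=G_{v,i}$. This value is determined by $H_{v_1},\dots,H_{v_i}$. The subtrees of $v_1,\dots,v_{i-1}$ lie in $\{1,\dots,q\}$, so by induction $G_{v,b}$ is a function of the permitted coordinates.

If $\ell_k<9B$, then $z_v$ is permitted too, and we are done. If $\ell_k\ge9B$, then $\ell_k'\ge8B+13$. Using $|G_{v,b}|\le2b\,\ell'_{k+1}=\ell_k'/4$ and \eqref{eq:quiet}, we get
\[
2|G_{v,b}|+3|z_v'|+2B\le\frac{\ell_k'}2+\frac{\ell_k'+13}4+2B\le\ell_k'.
\]
Hence $|G_{v,b}-z_v'|\le\frac12(\ell_k'-2B-|z_v'|)$, and so $H_v=G_{v,b}$. \qed

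\subsection{Proof of Lemma~\ref{lem:embed}}
Let $g(\x):=F(\z(\x),R(\x))+R(\x)$. Then $\nabla g=\bm p+\bm r$, where
\[
\bm p=\sum_v\partial_vF\;\bm e_{j_v},\qquad\bm r=\sum_v\partial_vF\,(\bm a_v-\bm e_{j_v})+(\partial_RF+1)\nabla R.
\]
By Lemma~\ref{lem:sparse}, $\bm p$ has at most $s_0$ nonzero entries and $\frac12\le\|\bm p\|_1\le\frac32$. Repeated indices cause no cancellation, because all $\partial_vF$ are nonnegative. Hence $\|\bm p\|_2\ge1/(2\sqrt{s_0})$. Since $\|\nabla R\|_2\le\kappa$, we also have $\|\bm r\|_2\le4\kappa=\sqrt{1-\rho}/(4\sqrt{s_0})$. Therefore
\[
\frac1{4\sqrt{s_0}}\le\|\nabla g\|_2\le2,\qquad\|\bm r\|_2^2\le(1-\rho)\|\nabla g\|_2^2.
\]
Outside the support of $\bm p$, the vector $\nabla g$ agrees with $\bm r$. So $g$ satisfies Assumption~\ref{a1}, and so does $f$, because $\nabla f=\chi'(g)\nabla g$. As $0\le\chi'\le1$, the function $f$ is $2$-Lipschitz.

We have $\|\bm a_v\|_2\le2$, the map $\x\mapsto(\z(\x),R(\x))$ is $2$-Lipschitz from $\ell_2$ to $\ell_\infty$, and $\nabla R$ is $1$-Lipschitz. By Lemma~\ref{lem:sparse}, $\nabla g$ is therefore $(32s_0+2)$-Lipschitz. Since $\chi'$ is $1$-Lipschitz, $\nabla f$ has Lipschitz constant at most $32s_0+6\le36s_0$.

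If the root is quiet at $\x$, Lemma~\ref{lem:mask} gives $0\le g(\x)\le2R(\x)$. Then $\chi'(g(\x))=1$, and $\|\nabla f(\x)\|_2\ge1/(4\sqrt{s_0})$. The root is quiet at $\bm0$, so $f(\bm0)\le2R_0+\frac12\le4R_0$, while $f\ge0$ everywhere.

It follows that $\bar f$ has gap at most $1$, Lipschitz constant at most $2\lambda/(4R_0)\le1$, and smoothness constant at most $36s_0\lambda^2/(4R_0)=1$. The lower bound on its gradient is $\lambda/(16R_0\sqrt{s_0})=1/(48s_0\sqrt{R_0})$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
The hypothesis on $\Gamma$ implies $\rho<1$ and $\sigma>0$. Take $R_0=4$ and $\bm a_v=\bm e_{j_v}$, where $j_1,\dots,j_N$ are independent and uniform on $[d]$. A noisy value of $f$ at $\lambda\x$ can be turned into a noisy value of $\bar f$ at $\x$ by dividing by $16$ and adding independent noise. By Lemma~\ref{lem:embed}, if $\x$ is $\varepsilon$-stationary for $\bar f$, then the root is loud at $\lambda\x$. So it suffices to prove the following.

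\medskip
\noindent\textbf{Claim.} \emph{If a deterministic algorithm makes $M\le b^{h-2}/10$ noisy queries $\x_1,\dots,\x_M$ to $f$, then with probability at least $2/3$ the root is quiet at all of them.}
\medskip

\emph{Generating the replies.} Each round $t$ has its own random seed, independent of all other seeds and of the indices. Using this seed, draw $Y_t^0\sim\cN(f^0(\x_t),\sigma^2)$. For $v=1,\dots,N$, obtain $Y_t^v\sim\cN(f^v(\x_t),\sigma^2)$ from $Y_t^{v-1}$ by (P3). The reply is $Y_t^N$, which has the correct law. Note that $Y_t^v$ is a function of $\x_t$, the seed, and $j_1,\dots,j_v$. By Lemma~\ref{lem:sparse}, $|f^v(\x)-f^{v-1}(\x)|\le\frac32|x_{j_v}|$. So for a fixed query $\x$ and fixed indices,
\begin{equation}\label{eq:tv}
\Prb[Y_t^v\ne Y_t^{v-1}]\le|x_{j_v}|/\sigma.
\end{equation}

\emph{Measuring progress.} For the analysis we define pointers $0=p_0\le p_1\le\dots\le p_M\le N$. Round $t$ is processed in three steps.
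\begin{enumerate}
\item Set $q:=p_{t-1}$ and scan $v=p_{t-1}+1,\dots,N$ in increasing order. If $v\in\Phi(q)$ for the current $q$, then $v$ is \emph{watched} in round $t$. If a watched node $v$ is loud at $\x_t$, then it \emph{fires}, and we set $q:=v$. Let $q_t$ be the final value of $q$.
\item Every node $v\ge q_t+2$ with $Y_t^v\ne Y_t^{v-1}$ also \emph{fires}.
\item Let $p_t$ be the largest among $\min\{q_t+1,N\}$ and the nodes that fired in this round.
\end{enumerate}
A node that has fired is never watched again and never fires again. We record three further properties.

(a) \emph{A node $v>q_t$ is watched in round $t$ if and only if $v\in\Phi(q_t)$. If $v$ fires in step~2, then it is watched and $\ell_{k(v)}<9B$ at $\x_t$.} Indeed, $q$ already equals $q_t$ when the scan reaches a node $v>q_t$. This gives the first statement, and it shows that all nodes of $\Phi(q_t)$ are quiet. They stay quiet when coordinates of $\z$ are set to zero. So for $v\ge q_t+2$, Lemma~\ref{lem:mask} gives $f^v(\x_t)=f^{v-1}(\x_t)$, and hence $Y_t^v=Y_t^{v-1}$, unless $v\in\Phi(q_t)$ and $\ell_{k(v)}<9B$.

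(b) \emph{The reply in round $t$ equals $Y_t^u$ for every $u\ge p_t$.} Indeed, every $v>p_t$ satisfies $v\ge q_t+2$ and did not fire.

(c) Give node $v$ the weight $2b^{h-k(v)+1}$. By \eqref{eq:jump} and (a),
\begin{equation}\label{eq:progress}
p_M\le M+(\text{total weight of the nodes that fire}).
\end{equation}

\begin{lemma}\label{lem:fire}
Let $v$ have depth $k$, and let $i\ge1$. The probability that $v$ is watched in at least $i$ rounds and fires in the $i$-th of them is at most
\[
\pi_k:=\frac{10B^{k+1}}{\kappa\sigma\sqrt d}.
\]
\end{lemma}
\begin{proof}
Consider a reference run with the same seeds, in which the algorithm receives $Y_t^{v-1}$ in place of $Y_t^N$ and no node $u\ge v$ ever fires. Let $\tilde\x_t$ be its $t$-th query. Let $E_t$ be the event that, in the reference run, $v$ is watched for the $i$-th time in round $t$. These events are disjoint. Step~1 does not use the current seed, so $\tilde\x_t$ and $E_t$ are determined by $j_1,\dots,j_{v-1}$ and the seeds of the rounds before $t$.

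Suppose that, in the real run, $v$ is watched for the $i$-th time in round $t$. Then $p_{t-1}<v$, so no node $u\ge v$ has fired before round $t$. By (b) and induction, the two runs agree in all earlier rounds. They also make the same query in round $t$ and perform the same scan until it reaches $v$. So $E_t$ holds and $\x_t=\tilde\x_t$.

Condition on $j_1,\dots,j_{v-1}$ and the earlier seeds, and write $\x=\tilde\x_t$ and $\ell_k=R(\x)B^{-k}$. The index $j_v$ and the seed of round $t$ are still fresh. By (a), $v$ can fire at the query $\x$ only if $|x_{j_v}|>\ell_k/12$, or if $\ell_k<9B$ and $Y_t^v\ne Y_t^{v-1}$. Given $j_v$, by \eqref{eq:tv}, this has probability at most
\[
\frac{12|x_{j_v}|}{\ell_k}+\frac{9B}{\ell_k}\cdot\frac{|x_{j_v}|}\sigma\le\frac{10B\,|x_{j_v}|}{\sigma\ell_k},
\]
where we used $\sigma\le1$ and $B\ge16$. The average of $|x_{j_v}|$ over $j_v$ is at most $\|\x\|_2/\sqrt d$, and $\ell_k\ge\kappa\|\x\|_2B^{-k}$. So the conditional probability is at most $\pi_k$, whatever the norm of $\x$ is. Summing over $t$ gives the bound $\sum_t\Prb[E_t]\,\pi_k\le\pi_k$.
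\end{proof}

\emph{Counting.} The hypothesis gives $\Gamma\ge(16b)^{h+4}=1024\cdot2^hb^2B^{h+2}\ge320\sqrt{s_0}\,B^{h+2}$. Hence
\[
\pi_h=\frac{160\sqrt{s_0}\,B^{h+1}}\Gamma\le\frac1{2B}=\frac1{16b}.
\]
Put $m_k:=(2b)^{h-k}$. Call a node of depth $k$ \emph{early} if it fires in one of the first $m_k$ rounds in which it is watched, and \emph{late} if it fires after that.

By Lemma~\ref{lem:fire}, a node of depth $k$ is early with probability at most $m_k\pi_k=4^{k-h}\pi_h$. The expected weight of the early nodes is therefore at most
\[
\sum_{k=0}^hb^k\cdot4^{k-h}\pi_h\cdot2b^{h-k+1}\le\tfrac83\pi_hb^{h+1}\le b^h/6.
\]
By Markov's inequality, this weight is at most $b^h/2$ with probability at least $2/3$.

A late node $v$ of depth $k$ is watched in at least $m_k$ rounds before the round in which it fires. In each such round $t$ we have $q_t\le p_t<v$, so $v\in\Phi(q_t)$ by (a). Each frontier has at most $b$ nodes of depth $k$, so there are at most $bM/m_k$ late nodes of that depth. The weight of all late nodes is thus at most
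\[
\sum_{k=0}^h\frac{bM}{(2b)^{h-k}}\cdot2b^{h-k+1}\le4b^2M.
\]
By \eqref{eq:progress}, with probability at least $2/3$ we have $p_M\le5b^2M+b^h/2\le b^h<N$. In that case the root is watched in every round and never fires, so it is quiet at every query. This proves the claim. Since the output was counted as a query, $Q+1>b^{h-2}/10$. \qed

\subsection{Proof of Corollary~\ref{cor:lower}}
Let $\theta:=\log_{16b}b=1-4/\log_2(16b)$. If $\Gamma<(16b)^5$, then $\Gamma^\theta<b^5$ and the claim is trivial. Otherwise put $h:=\lfloor\log_{16b}\Gamma\rfloor-4\ge1$. Since $\Gamma\le\sqrt d$, we have $bh+1\le b\log_2d$, so Theorem~\ref{thm:lower} applies. Finally, $b^{h-2}\ge b^{\log_{16b}\Gamma-7}=\Gamma^\theta/b^7$. \qed

\subsection{Proof of Proposition~\ref{prop:one}}
We may assume $\sigma>0$. Since $\int_1^\infty dr/r$ diverges, there is a smooth function $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$, vanishes beyond some $r_\rho$, and satisfies $|r\psi'(r)|\le\sqrt{1-\rho}/4$. Put
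\[
g_0(\x):=\bigl(1-\psi(\|\x\|_2)\bigr)x_1,\qquad g_j(\x):=g_0(\x)+\psi(\|\x\|_2)\,x_j\quad(j\in[d]).
\]
For $j\in[d]$, the gradient $\nabla g_j$ is the sum of $\psi\bm e_j+(1-\psi)\bm e_1$, which has norm at least $1/\sqrt2$, and a vector of norm at most $\sqrt{1-\rho}/(2\sqrt2)$. So $g_j$ satisfies Assumption~\ref{a1} with $s=2$. Its gradient norm and Hessian operator norm are bounded in terms of $\psi$ alone. Hence, for some $c\in(0,1]$ that depends only on $\rho$, the functions $f_j:=c\,\chi(g_j)$ with $j\in[d]$ belong to $\cF(d,s,\rho)$. Also, $\nabla f_j(\bm0)=c\,\bm e_j$.

Let $f_0:=c\,\chi(g_0)$, and let $P_j$ be the law of a transcript of $M$ queries to $f_j$. For every $\x$ we have $\sum_{j}(f_j(\x)-f_0(\x))^2\le r_\rho^2$. The chain rule for relative entropy gives
\[
\frac1d\sum_{j=1}^d\mathrm{KL}(P_0\,\|\,P_j)\le\frac{Mr_\rho^2}{2\sigma^2d}.
\]
A unit vector has at most $1/\alpha^2$ entries that are at least $\alpha$. By the inequalities of Pinsker and Jensen, the success probability averaged over $j$ is at most $\frac1{\alpha^2d}+\sqrt{Mr_\rho^2/(4\sigma^2d)}$. The first term is at most $1/6$, so success probability $2/3$ requires $M\ge\sigma^2d/r_\rho^2$. \qed

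\subsection{Proof of Theorem~\ref{thm:upper}}
We have $\nabla f_\nu(\x)=\E\nabla f(\x+\nu\w)$. In particular, $\nabla f_\nu$ is $L_1$-Lipschitz. Also, $f_\nu\ge\inf f$.

\emph{Initial gap.} Split a gradient into its $s$ largest entries and the rest. Assumptions~\ref{a1} and~\ref{a3} then give, at every point $\x$,
\[
|\langle\nabla f(\x),\w\rangle|\le L_0\bigl(\sqrt s\,\|\w\|_\infty+\sqrt{1-\rho}\,\|\w\|_2\bigr).
\]
Integrate along the segment from $\bm0$ to $\nu\w$ and take expectations. By (P1),
\begin{equation}\label{eq:gap}
f_\nu(\bm0)-\inf f_\nu\le\Delta+L_0\nu W.
\end{equation}

\emph{Estimation.} Condition on $\x_t$, and let $X:=(y_1^+-y_1^-)/(2\nu)$. Gaussian integration by parts gives $\E[X\w_1]=\nabla f_\nu(\x_t)$. The variable $X$ is an odd $L_0$-Lipschitz function of $\w_1$ plus a centered Gaussian of variance $\sigma^2/(2\nu^2)$. By (P1), its sub-Gaussian norm is $O\bigl(\sqrt{L_0^2+\sigma^2/\nu^2}\bigr)$. Since $\gamma\le L_0$, we can apply (P2) to each coordinate. A union bound shows that, with probability at least $1-\delta/2$, every step satisfies $\|\bm g-\nabla f_\nu(\x_t)\|_\infty\le\gamma/8$, and hence
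\begin{equation}\label{eq:err}
\|\bm g-\nabla f_\nu(\x_t)\|_{(s)}\le\sqrt\rho\,\varepsilon/8.
\end{equation}
Assume from now on that this holds.

\emph{Descent.} If step $t$ does not return, then $\|\bm g_I\|_2>\sqrt\rho\,\varepsilon/2$. By \eqref{eq:err}, $\langle\nabla f_\nu(\x_t),\bm g_I\rangle\ge\frac34\|\bm g_I\|_2^2$. Smoothness gives
\[
f_\nu(\x_{t+1})\le f_\nu(\x_t)-\frac{\|\bm g_I\|_2^2}{4L_1}<f_\nu(\x_t)-\frac{\rho\varepsilon^2}{16L_1}.
\]
By \eqref{eq:gap}, this cannot happen $T$ times. So some step $t\le T$ returns, and then $\|\nabla f_\nu(\x_t)\|_{(s)}\le\frac58\sqrt\rho\,\varepsilon$.

\emph{Output.} Each map $\w\mapsto\partial_jf(\x_t+\nu\w)$ is $L_1\nu$-Lipschitz and has mean $\partial_jf_\nu(\x_t)$. By (P1) and $\nu\le\nu_0$, with probability at least $1-\delta/2$ all $d$ of these values are within $\gamma/4$ of their means. Then $\|\nabla f(\x_t+\nu\w)\|_{(s)}\le\frac78\sqrt\rho\,\varepsilon$, and Assumption~\ref{a1} gives \eqref{eq:goal}.

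\emph{The bound on $Q$.} Let $\Delta=L_0=L_1=1$, $\delta=1/3$, and $\nu=\nu_0\max\{\sigma,d^{-1/2}\}$. Since $\nu_0\le1$ and $\nu_0\sqrt{2s\ln(2d)}\le1$, we have $\nu W\le2+\Gamma$. So $T=O\bigl((1+\Gamma)/(\rho\varepsilon^2)\bigr)$. Moreover, $\sigma^2/\nu^2\le\nu_0^{-2}=O(\gamma^{-2}\log d)$. So $n=O\bigl(\gamma^{-4}\log^2\frac d{\rho\varepsilon}\bigr)$, and multiplying the two bounds proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, apply Corollary~\ref{cor:lower} with $b=\lfloor\log_2d\rfloor$. Since $\Gamma\le\sqrt d$,
\[
Q+1\ge\frac{\Gamma\,d^{-2/\log_2(16b)}}{10\,b^7}=\Gamma\,d^{-O(1/\log\log d)}.
\]
It remains to check that $Q\ge1$. Both $\chi(x_1)$ and $\chi(-x_1)$ belong to the class, and at every point one of them has gradient norm $1$. So an algorithm without queries fails on one of them with probability at least $1/2$. \qed

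\subsection{Proof of Theorem~\ref{thm:exact}}
In this subsection, all parameters other than $d$ are fixed, and $m:=\lfloor\frac12\log_2\log_2d\rfloor$. Let $\mathcal D$ be the law of $\bm e_j+\frac\kappa{2\sqrt d}\w$, where $j$ is uniform on $[d]$ and $\w\sim\cN(\bm0,\bm I_d)$ is independent of $j$. We first prove the version of the bound of \citet{pw} that we need.

\begin{lemma}\label{lem:pw}
Fix $\theta>0$ and let $\bm a\sim\mathcal D$. Suppose that a deterministic procedure adaptively measures $\langle\bm a,\x_1\rangle,\dots,\langle\bm a,\x_m\rangle$. Then the probability that $|\langle\bm a,\x_t\rangle|>\theta\|\x_t\|_2$ for some $t$ is $o(1)$ as $d\to\infty$, uniformly over procedures.
\end{lemma}
\begin{proof}
By Gram--Schmidt, there are adaptively chosen orthonormal vectors $\bm o_1,\dots,\bm o_m$ with $\x_t\in\operatorname{span}(\bm o_1,\dots,\bm o_t)$. Write
\[
y_t:=\tfrac{2\sqrt d}\kappa\langle\bm a,\bm o_t\rangle=\mu_t+\xi_t,\qquad\mu_t:=\tfrac{2\sqrt d}\kappa\langle\bm e_j,\bm o_t\rangle.
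\]
The vector $\bm o_t$ is a function of $\bm y_{<t}$. Given $j$ and $\bm y_{<t}$, the variable $\xi_t$ is standard normal. Hence, given $j$, the density of $\bm y_{<t}$ is at most $(2\pi)^{-(t-1)/2}\le2^{-(t-1)}$.

Put $K_t:=(\log_2d)^{2^t}$. For each fixed value of $\bm y_{<t}$, the average of $\mu_t^2$ over all $j\in[d]$ is $4/\kappa^2$. So at most a fraction $16/(\kappa K_t)^2$ of the indices have $|\mu_t|>K_t/2$. Integrating over the box $\prod_{i<t}[-K_i,K_i]$ gives
\[
\Prb\bigl[\,|y_i|\le K_i\text{ for all }i<t,\ |\mu_t|>K_t/2\,\bigr]\le\frac{16}{(\kappa K_t)^2}\prod_{i<t}K_i\le\frac{16}{\kappa^2K_t}.
\]
Also, $\Prb[|\xi_t|>K_t/2]\le4/K_t^2$. Summing over $t$, we find that $|y_t|\le K_t$ for all $t\le m$ with probability $1-o(1)$. In that case $|\langle\bm a,\x_t\rangle|\le\sqrt{m/d}\,K_m\|\x_t\|_2$ for all $t$. Since $K_m\le(\log_2d)^{\sqrt{\log_2d}}=d^{o(1)}$, this is at most $\theta\|\x_t\|_2$ for large $d$.
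\end{proof}

Now take $R_0=9B^{h+1}$ and independent $\bm a_1,\dots,\bm a_N\sim\mathcal D$. With probability $1-o(1)$, Lemma~\ref{lem:embed} applies, and its gradient bound $1/(144s_0B^{(h+1)/2})$ exceeds $\varepsilon$. Let a deterministic algorithm make $M:=Nm$ exact queries to $f$. We show that, with probability $1-o(1)$, the root is quiet at all of them. This gives $Q\ge Nm\ge b^hm$.

Put $\tau_0:=1$. For $v\ge1$, let $\tau_v$ be the first round in which some node $u\ge v$ is loud, with $\tau_v=\infty$ if there is none. These times are nondecreasing in $v$. We have $\ell_k\ge9B$ at every depth and every point. So Lemma~\ref{lem:mask} with $q=v-1$ gives
\begin{equation}\label{eq:hybrid}
f(\x_t)=f^v(\x_t)\qquad\text{for }t<\tau_v.
\end{equation}
Hence the queries up to and including round $\tau_v$ are those of the run on $f^v$.

If $u$ is loud at $\x$, then $|\langle\bm a_u,\x\rangle|>\theta\|\x\|_2$, where $\theta:=\kappa B^{-h}/12$. For fixed $\x$ this has probability at most $2/(\theta^2d)$, by Markov's inequality. The run on $f^v$ is independent of $\bm a_u$ for $u>v$. So the following event $\mathcal G$ has probability at least $1-2N^2M/(\theta^2d)=1-o(1)$: for all $0\le v<u\le N$, node $u$ is quiet at every query of the run on $f^v$.

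Let $\tau_0':=1$, and for $v\ge1$ let $\tau_v'$ be the first round in which $v$ is loud in the run on $f^v$. This time depends only on $\bm a_1,\dots,\bm a_v$. On $\mathcal G$, if $v\ge1$ and $\tau_v<\infty$, then $v$ itself is loud in round $\tau_v$, and $\tau_v=\tau_v'$.

Call $v\ge1$ \emph{quick} if $\tau_v<\infty$ and $\tau_v<\tau_{v-1}+m$. Condition on $\bm a_1,\dots,\bm a_{v-1}$ and consider the following procedure. It answers the algorithm with $f^{v-1}$ before round $\tau'_{v-1}$, and then with $f^v$ for at most $m$ rounds. Each of the latter answers needs only the measurement $\langle\bm a_v,\x_t\rangle$. If $\mathcal G$ holds and $v$ is quick, then by \eqref{eq:hybrid} this procedure reproduces the real queries up to round $\tau_v$. It therefore measures a point at which $v$ is loud. By Lemma~\ref{lem:pw}, this has probability $o(1)$.

Since $N$ is fixed, with probability $1-o(1)$ no node is quick. Then $\tau_N<\infty$ would imply $\tau_N\ge1+Nm>M$, which is impossible. This proves the first statement.

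For the second statement, let $\varepsilon$ be small, put $b:=\lceil\log_2(1/\varepsilon)\rceil$, and let $h$ be the largest integer with $150(bh+1)(8b)^{(h+1)/2}\le1/\varepsilon$. Then $h\le2\log_{8b}(1/\varepsilon)=o(\log(1/\varepsilon))$. Hence $bh+1\le\log_2^2(1/\varepsilon)$ and $8^h=\varepsilon^{-o(1)}$. The maximality of $h$ gives $(8b)^h=\varepsilon^{-2+o(1)}$, and so $b^h=\varepsilon^{-2+o(1)}$. \qed

\end{document}
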